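\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\esssup}{\mathop{\mathrm{esssup}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tr}{\mathrm{tr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Exact Nash equilibria for stochastic differential games with reflection}
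\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\ We study $N$-player stochastic differential games with bounded Lipschitz data and payoffs given by reflected backward stochastic differential equations. The players control drift and volatility, and observe the noise and each other's past controls. We assume the Isaacs condition, uniform ellipticity, and that at one terminal state some action profile gives every player strictly more than his minimax Hamiltonian. The obstacles must be smooth strict supersolutions near the contact sets, and the continuation regions must lead to that state. We prove that a Nash equilibrium then exists in the exact sense, in pure strategies with delay whose reaction times may accumulate at the horizon. Neither convexity nor an equilibrium of the Hamiltonians is required. For games without obstacles, the same assumptions yield an exact folk theorem: the payoffs of exact equilibria are dense in the set of Nash equilibrium payoffs and cover its interior.

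\section{Introduction}

This paper is concerned with the existence of exact Nash equilibria for nonzero-sum stochastic differential games whose payoffs solve reflected backward stochastic differential equations (RBSDEs). These equations are due to El Karoui, Kapoudjian, Pardoux, Peng and Quenez \cite{EKPPQ}.

Apart from explicitly solvable models, there are two main approaches to nonzero-sum games. The first solves a system of partial differential equations or of BSDEs; see Bensoussan and Frehse \cite{BF}, Hamad\`ene, Lepeltier and Peng \cite{HLP}, Hamad\`ene and Mu \cite{HM}, and recently Hamad\`ene, Shi and Wu \cite{HSW}. It produces true equilibria. In these works, however, the volatility is not controlled, and the static game formed by the Hamiltonians must have an equilibrium for all values of the gradients.

The second approach uses threats. It goes back to Kononenko \cite{K} and to Tolwinski, Haurie and Leitmann \cite{THL}. Buckdahn, Cardaliaguet and Rainer \cite{BCR} developed it for two-player stochastic games, and Lin extended it to payoffs given by BSDEs \cite{L1} and by RBSDEs \cite{L2}. It allows controlled volatility and needs only the Isaacs condition for the associated zero-sum games. But it produces only {\it Nash equilibrium payoffs}, that is, limits of payoffs of $\varepsilon$-equilibria. The error enters three times: the agreed control is only nearly individually rational, the punishments are only nearly optimal, and they start after a delay. In general the error cannot be removed (Example \ref{ex1}). Qiao and Zhang \cite[Remark 3.4]{QZ} ask, for games with controlled drift and state feedback, when limits of approximate equilibrium payoffs are also limits of exact ones. They give an answer under a Lipschitz condition on the set of equilibrium values of the Hamiltonians.

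Starting from the model of \cite{L2}, we show that in a uniformly elliptic game the error can be removed by a condition {\it at a single point}. We ask that at one terminal state some action profile give every player strictly more than his minimax Hamiltonian. Under this condition and the Isaacs condition we prove two results for $N$ players.
\begin{itemize}
\item An exact Nash equilibrium in pure strategies exists from every initial state (Theorem \ref{exist}). Here the obstacles must be smooth strict supersolutions near the contact sets, and the continuation regions must lead to the given terminal state.
\item If there are no obstacles, every Nash equilibrium payoff is a limit of payoffs of exact equilibria, and every interior one is itself the payoff of an exact equilibrium (Theorem \ref{folk}).
\end{itemize}
The action sets are arbitrary compact metric spaces, the formulation is strong, and the Hamiltonians need not have a pure equilibrium anywhere. Unlike \cite{L2}, we let reaction times accumulate at the horizon, and Example \ref{ex2} shows that this is necessary. We do not claim that our equilibria are subgame perfect, and we do not prove the second result for active obstacles.

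The idea is the following. By ellipticity there is always a positive probability of ending near the favourable state. This gives every player a strictly positive, though tiny, surplus over his minimax value in his continuation region. We then choose all approximations along the path so that their errors stay below the current surplus. A terminal reward plays a similar part for finitely repeated games in Benoit and Krishna \cite{BK}, and cooperation with an asymptotically finite horizon is studied by Bernheim and Dasgupta \cite{BD}. Reflection creates a specific difficulty, because the surplus vanishes on the obstacle. We overcome it by proving that a remote reward strictly displaces the whole free boundary (Proposition \ref{sep}).

Section 2 collects facts on RBSDEs. Section 3 describes the game and the assumptions. Section 4 is devoted to Isaacs equations with obstacle. Section 5 contains the main results and three examples. Theorem \ref{folk} is proved in Section 6.

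\section{Preliminaries}

Let $B$ be the $d$-dimensional coordinate process on the Wiener space $(\Omega,\F,\PP)$ over $[0,T]$, with augmented filtration $(\F_s)$. We write $\E_S$ and $\PP_S$ for conditioning on $\F_S$. The letter $C$ denotes constants depending only on the data.

Let $g(s,y,z)$ be a bounded progressive generator, Lipschitz in $(y,z)$. Let $\mathsf h$ be a bounded continuous adapted process, $R\le T$ a stopping time, and $\xi\ge\mathsf h_R$ a bounded $\F_R$-measurable variable. The RBSDE
\[
Y_s=\xi+\int_s^Rg(r,Y_r,Z_r)dr+K_R-K_s-\int_s^RZ_rdB_r,\qquad Y\ge\mathsf h,\qquad\int_0^R(Y_r-\mathsf h_r)dK_r=0,
\]
with $K$ continuous and nondecreasing, has a unique solution. For a stopping time $S\le R$ put $G_{S,R}[\xi]=Y_S$. These operators have the flow property and can be localized on events of $\F_S$. The following facts come from \cite{EKPPQ,EPQ}.

\begin{lemma}\label{bsde}
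(i) $G_{S,R}$ is nondecreasing, and $|G_{S,R}[\xi]-G_{S,R}[\xi']|^2\le C\E_S|\xi-\xi'|^2$.

(ii) Let $d\tilde Y_s=(k_s-g(s,\tilde Y_s,\tilde Z_s))ds+\tilde Z_sdB_s$ on $[S,R]$, with bounded $\tilde Y,\tilde Z,k$. If $k\ge0$ and $\tilde Y_R\le\xi$, then $\tilde Y\le Y$. If $k\le0$, $\tilde Y\ge\mathsf h$ and $\tilde Y_R\ge\xi$, then $\tilde Y\ge Y$.

(iii) $Y_S=\esssup_{S\le\tau\le R}\E_S\big[\int_S^\tau g(r,Y_r,Z_r)dr+\mathsf h_\tau1_{\{\tau<R\}}+\xi1_{\{\tau=R\}}\big]$.

(iv) Suppose that there is no obstacle and that $R-S\le\delta$. Then $|G_{S,R}[\xi]-\E_S\xi|\le C\delta$ and
\[
G_{S,R}[\xi]-G_{S,R}[\xi']=\E_S[\Gamma(\xi-\xi')],\qquad
\Gamma=\exp\Big(\int_S^R(\mu_r-\tfrac12|\nu_r|^2)dr+\int_S^R\nu_rdB_r\Big),
\]
where $\mu$ and $\nu$ are bounded by the Lipschitz constant of $g$. In particular, $\E_S|\Gamma-1|\le C\sqrt\delta$ and $\E_S[\Gamma^{-1}]\le C$.
\end{lemma}

\section{Nonzero-sum stochastic differential games with reflection}

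There are $N\ge2$ players. Player $j$ has a compact metric action space $A_j$, and $\mathcal A_j$ is the set of $A_j$-valued progressive processes, identified up to $ds\,d\PP$-null sets. We use the usual notations $A$, $\mathcal A$, $A_{-j}$, $\mathcal A_{-j}$ for products. The game starts at time $0$ from an arbitrary $\bar x\in\R^n$. Other initial times reduce to this one by translation. For $a\in\mathcal A$ the state solves
\[
dX_s=b(s,X_s,a_s)ds+\sigma(s,X_s,a_s)dB_s,\qquad X_0=\bar x.
\]
Let $G^j$ be the operator of Section 2 with generator $f_j(s,X_s,y,z,a_s)$ and obstacle $h_j(s,X_s)$. The value process and the payoff of player $j$ are
\[
Y^j_s=G^j_{s,T}[\Phi_j(X_T)],\qquad J_j(a)=Y^j_0.
\]
His Hamiltonian is
\[
H_j(t,x,y,p,M,a)=\tfrac12\tr(\sigma\sigma^{T}(t,x,a)M)+p\cdot b(t,x,a)+f_j(t,x,y,p^T\sigma(t,x,a),a).
\]
The following two assumptions are in force throughout. For $N=2$ they are those of \cite[Section 5]{L2}.
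\begin{itemize}
\item[(H1)] The functions $b,\sigma,f_j,\Phi_j,h_j$ are bounded, continuous, and Lipschitz in $(x,y,z)$ uniformly in $(t,a)$. Moreover, $h_j$ is $\frac12$-H\"older in $t$ uniformly in $x$, and $h_j(T,\cdot)\le\Phi_j$.
\item[(H2)] (Isaacs condition.) For every $j$, $\ \max_{a_j}\min_{a_{-j}}H_j=\min_{a_{-j}}\max_{a_j}H_j=:\bar H_j$.
\end{itemize}
The game is said to be {\it without obstacles} if each $h_j$ is a constant so low that it is never reached.

\begin{definition}\label{strat}
A strategy with delay of player $j$ is a map $\alpha_j:\mathcal A_{-j}\to\mathcal A_j$ with the following property. For every $v\in\mathcal A_{-j}$ there are stopping times $0=S_0(v)\le S_1(v)\le\cdots\le T$, called reaction times, which tend to $T$ a.s. For all $v,v'$ and $i\ge1$, almost surely on the event $\{v=v'\text{ a.e.\ on }[0,S_{i-1}(v)]\}$, we have
\[
S_l(v')=S_l(v)\ \text{ for } l\le i,\qquad \alpha_j(v')=\alpha_j(v)\ \text{ a.e.\ on }[0,S_i(v)].
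\]
The strategy is finite if, for every $v$, almost surely $S_i(v)=T$ for some $i$.
\end{definition}

This definition is modelled on that of \cite{L1,L2}, where finiteness is required. It has the following consequence.
\begin{itemize}
\item[$(*)$] Where $v$ and $v'$ agree up to a time $\tau<T$, the controls $\alpha_j(v)$ and $\alpha_j(v')$ agree up to the first reaction time $S_i(v)>\tau$.
\end{itemize}
The {\it separation time} of two controls is the largest $s\le T$ such that they agree a.e.\ on $[0,s]$. It is a stopping time.

\begin{lemma}
Every profile $\alpha$ of strategies with delay has a unique outcome, that is, a unique $a\in\mathcal A$ with $\alpha_j(a_{-j})=a_j$ for all $j$.
\end{lemma}

\begin{proof}
We argue as in \cite[Lemma 3.5]{L1}. By $(*)$, the separation time of two outcomes is $T$. For existence, iterate $a^{k+1}=\alpha(a^k)$, and let $\tau_k$ be the separation time of $a^k$ and $a^{k+1}$. By $(*)$, $\tau_k$ increases, strictly as long as it is less than $T$. Let $\tau$ be its limit, and let $a$ be a control equal to $a^k$ on $[0,\tau_k)$ for every $k$. On $\{\tau<T\}$ only finitely many reaction times associated with $a$ precede $\tau$. Once $\tau_k$ has passed them, $(*)$ gives $\tau_{k+1}\ge\tau$, a contradiction. Hence $\tau=T$, and $a$ is an outcome.
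\end{proof}

We write $J(\alpha)$ for the payoff vector of the outcome. Controls are constant strategies, and a deviating strategy yields the same outcome as the control which it ends up playing. It therefore suffices to test deviations by controls.

\begin{definition}
A profile $\alpha$ is an $\varepsilon$-equilibrium if $J_j(a_j,\alpha_{-j})\le J_j(\alpha)+\varepsilon$ for all $j$ and $a_j\in\mathcal A_j$. It is an exact Nash equilibrium if this holds with $\varepsilon=0$. We denote by $\mathcal E\subset\R^N$ the set of payoffs of exact Nash equilibria. The set $\mathcal N$ of Nash equilibrium payoffs consists of the limits of payoffs of $\varepsilon$-equilibria as $\varepsilon\to0$.
\end{definition}

Clearly $\mathcal N$ is closed and contains $\mathcal E$. For $\varphi\in C^{1,2}$ put
\[
\LL^a_j\varphi=\partial_t\varphi+H_j(t,x,\varphi,D\varphi,D^2\varphi,a),\qquad
\bar\LL_j\varphi=\partial_t\varphi+\bar H_j(t,x,\varphi,D\varphi,D^2\varphi).
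\]
If $L>0$ is a Lipschitz constant of the $H_j$ in $(y,p)$, then
\begin{equation}\label{pucci}
\LL_j^a(\varphi+\beta)\ge\LL^a_j\varphi+\mathcal P\beta,\qquad
\mathcal P\beta:=\partial_t\beta+\min_a\tfrac12\tr(\sigma\sigma^TD^2\beta)-L(|\beta|+|D\beta|).
\end{equation}
Let $W_j$ be the value of the zero-sum game in which player $j$ maximizes $J_j$ against all the others. We need the following from \cite{BL} and \cite[Sections 3 and 4]{L2}.

\begin{proposition}\label{value}
The function $W_j$ is bounded and Lipschitz in $x$, and $|W_j(t,x)-W_j(t',x)|\le C(1+|x|)|t-t'|^{1/2}$. It is a viscosity solution of
\begin{equation}\label{pde}
\min\{W-h_j,\,-\bar\LL_jW\}=0,\qquad W(T,\cdot)=\Phi_j.
\end{equation}
On every strip $[t,T]\times\R^n$, bounded upper semicontinuous subsolutions of (\ref{pde}) lie below bounded lower semicontinuous supersolutions.
\end{proposition}

In particular, for every control and every stopping time $S$,
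\begin{equation}\label{osc}
\E_S\Big[\sup_{S\le s\le(S+\delta)\wedge T}|W_j(s,X_s)-W_j(S,X_S)|\Big]\le C(1+|X_S|)\sqrt\delta.
\end{equation}
The {\it continuation region} of player $j$ is $\OO_j=\{(t,x):t<T,\ W_j(t,x)>h_j(t,x)\}$. Its closure in $[0,T)\times\R^n$ is $\bar\OO_j$, and its complement there is the {\it contact set}. We shall use the following further assumptions.
\begin{itemize}
\item[(H3)] $\sigma\sigma^T\ge\lambda I$ for some $\lambda>0$.
\item[(H4)] There are $x^*\in\R^n$ and $a^*\in A$ such that, for every $j$, $\Phi_j$ is $C^2$ near $x^*$, $\Phi_j(x^*)>h_j(T,x^*)$, and
\[
H_j(T,x^*,\Phi_j,D\Phi_j,D^2\Phi_j,a^*)>\bar H_j(T,x^*,\Phi_j,D\Phi_j,D^2\Phi_j)=:\bar H_j^*,
\]
where $\Phi_j$ and its derivatives are evaluated at $x^*$.
\item[(H5)] For every $j$, each point of the contact set has a neighbourhood on which $h_j$ is $C^{1,2}$ and $\LL^a_jh_j<0$ for all $a\in A$.
\item[(H6)] For every $j$ and $(t,x)\in\OO_j$ there is a continuous $\gamma:[t,T]\to\R^n$ with $\gamma(t)=x$, $\gamma(T)=x^*$, and $(s,\gamma(s))\in\OO_j$ for $s<T$.
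\end{itemize}
Assumption (H5) says that waiting is strictly costly where stopping is optimal. Without obstacles, (H5) and (H6) hold automatically.

For localization we fix numbers $0<T_1<T_2<\cdots$ tending to $T$, and put
\[
Q_k=[0,T_k]\times\{|x-\bar x|\le k\},\qquad \theta_0=0,\qquad\theta_k=T_k\wedge\inf\{s:|X_s-\bar x|\ge k\}.
\]
A time $s$ is {\it in stage $k$} if $\theta_{k-1}\le s<\theta_k$. Constants $C_k$ may depend on $k$. The next lemma shows that over a short time a local strict supersolution bounds the value without any error.

\begin{lemma}\label{barrier}
Given $\rho\in(0,1]$ and $c>0$, the following holds for all sufficiently small $\delta$. Let $a\in\mathcal A$, let $S\le R\le S+2\delta$ be stopping times, and let $E\in\F_S$. Suppose that on $E$:

(i) $\varphi$ is $C^{1,2}$, $\varphi\ge h_j$ and $\LL_j^{a_s}\varphi(s,x)\le-c$, for $S\le s\le R$ and $|x-X_S|\le\rho$;

(ii) $Y^j_R\le\varphi(R,X_R)+\delta(R-S)$ whenever $|X_R-X_S|\le\rho$.

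\noindent Then $Y^j_S\le\varphi(S,X_S)$ on $E$.
\end{lemma}

\begin{proof}
Choose $K$ such that $K\rho^4e^{-2}$ bounds $Y^j-\inf h_j$ for all controls. With $r=|x-X_S|$, put
\[
\beta(s,x)=\delta(s-S)+Kr^4e^{-(s-S)/\delta}.
\]
On the cylinder in (i), for small $\delta$,
\[
\LL_j^{a_s}(\varphi+\beta)\le-c+C\delta+Ke^{-(s-S)/\delta}(Cr^2-r^4/\delta)\le-c+C(1+K)\delta\le0.
\]
Let $R'$ be the minimum of $R$ and the first time after $S$ at which $|X-X_S|=\rho$. By (ii) and the choice of $K$, we have $Y^j_{R'}\le(\varphi+\beta)(R',X_{R'})$. Since $\beta(S,X_S)=0$, It\^o's formula and Lemma \ref{bsde}(ii) give the result.
\end{proof}

\section{Isaacs equations with obstacle}

In this section $j$ is fixed, and we drop it from $W,h,\Phi,\LL,\OO$. We first approximate $W$ by piecewise smooth semisolutions, and then study how the free boundary responds to an additional reward.

An {\it elementary subsolution} is a function $\chi=\max(h,\varphi_1,\dots,\varphi_m)$, with $m\ge0$ and bounded $\varphi_i\in C^{1,2}([0,T]\times\R^n)$, such that $\chi(T,\cdot)\le\Phi$ and $\bar\LL\varphi_i>0$ on $\{\varphi_i=\chi\}$.

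Fix $\varphi_0=K_0(1+T-t)$, where $K_0=1+\|\Phi\|_\infty+\|h\|_\infty+\|f_j\|_\infty$. An {\it elementary supersolution} is a function $\chi=\min(\varphi_0,\varphi_1,\dots,\varphi_m)\ge h$, with $\varphi_i$ of the same regularity, such that $\chi(T,\cdot)\ge\Phi$ and, for $i\ge1$, the set $\{\varphi_i=\chi\}$ is compact and $\bar\LL\varphi_i<0$ on it.

The next two lemmas are a variant of the asymptotic Perron method of S\^irbu \cite{S}.

\begin{lemma}\label{perron}
Elementary subsolutions lie below $W$. For every compact $Q$ and $\varepsilon>0$, there are an elementary subsolution greater than $W-\varepsilon$ on $Q$ and an elementary supersolution less than $W+\varepsilon$ on $Q$.
\end{lemma}

\begin{proof}
An elementary subsolution is a viscosity subsolution, so it lies below $W$. The class contains $h$ and is stable under maxima. Its supremum $w$ is therefore bounded and lower semicontinuous, and $w\ge h$. We show that $w$ is a supersolution.

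Suppose that a smooth $\varphi$ touches $w$ strictly from below at $P=(t,x)$, $t<T$, and that $\bar\LL\varphi(P)>0$. Take $\rho$ so small that the closed ball of radius $2\rho$ about $P$ stays away from time $T$ and $\bar\LL\varphi>0$ on it. By compactness there are an elementary subsolution $\chi$ and $\eta>0$ such that $\chi>\varphi+\eta$ on the annulus $\rho\le|\cdot-P|\le2\rho$ and $\bar\LL(\varphi+\eta)>0$ on the ball. Interpolate smoothly across the annulus between $\varphi+\eta$ and the constant $\inf h-1$. The maximum of the resulting function and $\chi$ is elementary and exceeds $w$ at $P$, which is absurd.

At $P=(T,x_0)$, make the same construction with $\chi=h$ and with
\[
\Phi(x_0)-\eta-K|x-x_0|^2-K'(T-t)
\]
in place of $\varphi+\eta$. Here $\eta>0$ is arbitrary, and we choose first $\rho$ small, then $K$ large, then $K'$ large. This gives $w(T,\cdot)\ge\Phi$. Thus $w\ge W$ by comparison.

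Symmetrically, the infimum $w'$ of the elementary supersolutions is an upper semicontinuous subsolution. Indeed, for $t<T$ one only tests at points where $w'>h$, so the lowered test function stays above $h$ nearby. At time $T$ one uses $\Phi(x_0)+\eta+K|x-x_0|^2+K'(T-t)$. In both cases one interpolates with a constant larger than $\sup\varphi_0$. Thus $w'\le W$. Both classes are directed, so a finite covering of $Q$ completes the proof.
\end{proof}

\begin{lemma}\label{punish}
Let $r<T$, $\varepsilon>0$, and let $D\subset\R^n$ be bounded. There are a partition $r=t_0<\dots<t_m=T$ and Borel maps $v_l:\R^n\to A_{-j}$ with the following property. If $a\in\mathcal A$ satisfies $a_{-j}=v_l(X_{t_l})$ on $(t_l,t_{l+1}]\times E$ for all $l$, where $E\in\F_r$, then
\[
Y^j_r\le W(r,X_r)+\varepsilon\quad\text{on }E\cap\{X_r\in D\}.
\]
\end{lemma}

\begin{proof}
Take an elementary supersolution $\chi<W+\varepsilon$ on $\{r\}\times D$. We have $\LL^a\varphi_0\le-1$ everywhere. By (H2) and compactness there are $\rho,c>0$ and a Borel choice, for each $P$, of an index $i$ and an action $v\in A_{-j}$ such that $\varphi_i(P)=\chi(P)$ and $\LL^{(a_j,v)}\varphi_i\le-c$ for all $a_j$, within distance $2\rho$ of $P$. Use these actions on a fine partition. Since $\varphi_i\ge\chi\ge h$, Lemma \ref{barrier} and backward induction give $Y^j_{t_l}\le\chi(t_l,X_{t_l})$ on $E$.
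\end{proof}

For a bounded Lipschitz function $\ell(t,x)\ge0$, let $W^\ell$ be the value obtained by replacing $f_j$ with $f_j+\ell$. Assumptions (H1) and (H2) persist. Comparison with $W+\|\ell\|_\infty(e^{L(T-t)}-1)/L$ gives
\begin{equation}\label{ell}
W\le W^\ell\le W+C\|\ell\|_\infty(T-t).
\end{equation}

\begin{proposition}\label{sep}
Assume (H3)--(H6), and let $(T,x^*)$ belong to the closure of $\{\ell>0\}$. Then $W^\ell>W$ on $\bar\OO$.
\end{proposition}

\begin{proof}
{\it Step 1: points of $\OO$.} Let $(t,x)\in\OO$. The set $\OO$ is relatively open, and by (H4) it contains all points near $(T,x^*)$ with time less than $T$. By (H6) there are $t<t_1<t_2<T$, a smooth curve $\gamma$ starting from $x$ at time $t$, and $\rho>0$, such that the closed tube of radius $\rho$ about $\gamma$ lies in $\OO$ over $[t,t_2]$ and in $\{\ell>0\}$ over $[t_1,t_2]$. With $q(s,y)=(\rho^2-|y-\gamma(s)|^2)^+$, assumption (H3) gives
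\[
\mathcal P(e^{Ks}q^3)\ge e^{Ks}q\,(Kq^2-C_\gamma q+12\lambda\rho^2)\ge0
\]
for large $K$. Let $\zeta(s)\ge0$ be smooth, equal to $1$ before $t_1$ and to $0$ after $t_2$. For small $\varepsilon$, the function $\beta=\varepsilon\zeta e^{Ks}q^3$ satisfies $\mathcal P\beta+\ell\ge0$ and vanishes outside $\OO$. By (\ref{pucci}), $W+\beta$ is a subsolution on $[t,T]\times\R^n$ of the equation for $W^\ell$. Hence $W^\ell(t,x)\ge W(t,x)+\beta(t,x)>W(t,x)$.

{\it Step 2: a strict subsolution near the free boundary.} Let $P\in\bar\OO\setminus\OO$, and suppose that $W^\ell(P)=W(P)$. Put $w=W-h$ and $w^\ell=W^\ell-h$. Then $0\le w\le w^\ell$ and $w^\ell(P)=0$. Near $P$ define
\[
F(\cdot,y,p,M,a)=\partial_th+H_j(\cdot,h+y,Dh+p,D^2h+M,a)=\tfrac12\tr(\sigma\sigma^TM)+g(\cdot,y,p,a),
\]
and $\bar F=\max_{a_j}\min_{a_{-j}}F$. By (H5), $g$ is continuous, $L$-Lipschitz in $(y,p)$, and $g(\cdot,0,0,a)\le-c<0$ for all $a$. In the viscosity sense, $\partial_tw+\bar F[w]\ge0$ on $\{w>0\}$, while $\partial_tw^\ell+\bar F[w^\ell]\le0$ throughout.

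Choose $K$ with $4L^2/(K\lambda)+3L/K\le c/2$, and shrink the neighbourhood so that $w\le1/(2K)$ on it. Let $\Lambda(y)=y+\varepsilon(y+Ky^2)$. For $0\le y\le1/(2K)$ we have $\varepsilon\le\Lambda'(y)-1\le2\varepsilon$ and $0\le\Lambda(y)-y\le2\varepsilon y$. Consequently, for every $a$,
\[
\tfrac12\Lambda''|\sigma^Tp|^2+g(\cdot,\Lambda,\Lambda'p,a)-\Lambda'g(\cdot,y,p,a)
\ge\varepsilon\big(K\lambda|p|^2+c-4Ly-4L|p|\big)\ge\varepsilon\Big(\frac c2+\frac LK\Big).
\]
Take $P_i\in\OO$ tending to $P$. On a small cylinder $Q=[0,r]\times\{|x|\le r\}$ define
\[
u_i(s,x)=\Lambda\big(w(P_i+(s,x))\big)-\varepsilon\mu(s+|x|^2),\qquad v(s,x)=w^\ell(P+(s,x)).
\]
For a small $\mu>0$ independent of $\varepsilon$, the chain rule gives
\begin{equation}\label{strict}
\partial_su_i+\bar F(P_i+\cdot,u_i,Du_i,D^2u_i)\ge\varepsilon\Big(\frac c4+\frac LK\Big)\quad\text{on }\{u_i>0\}
\end{equation}
in the viscosity sense. (This quadratic localization is classical for the obstacle problem; see \cite{C}.) The $u_i$ converge uniformly to a function $u$ with
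\[
u-v=-(w^\ell-w)+\varepsilon\big(w+Kw^2-\mu(s+|x|^2)\big),
\]
where $w$ and $w^\ell$ are evaluated at $P+(s,x)$. Let $\partial'Q$ be the part of $Q$ on which $s=r$ or $|x|=r$. The subset of $\partial'Q$ where the last bracket is nonnegative is compact, and $w>0$ on it. By Step 1, $w^\ell-w$ has a positive lower bound there. We can therefore fix $\varepsilon$ such that $u<v$ on $\partial'Q$.

{\it Step 3: comparison.} We have $u_i(0,0)>0=v(0,0)$. So for a small $\eta_i>0$ and every $m$, the function
\[
u_i(s,x)-v(s,y)-m|x-y|^2-\eta_i/s
\]
has a positive maximum over $0<s\le r$, $|x|\le r$, $|y|\le r$. Let $(s,x,y)$ be a maximum point. Since $v$ is Lipschitz in space, $m|x-y|\le C$. For large $i$ and $m$, it follows that neither $(s,x)$ nor $(s,y)$ lies in $\partial'Q$. Moreover $u_i(s,x)>0$, and since $w\le w^\ell$,
\[
0<u_i(s,x)-v(s,y)\le\varepsilon/K+o(1).
\]
Here $o(1)$ refers to letting first $i\to\infty$ and then $m\to\infty$. Apply the parabolic theorem of sums \cite[Theorem 8.3]{CIL} to (\ref{strict}) and to the inequality for $v$. The common gradient $2m(x-y)$ is bounded, so we obtain
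\[
\varepsilon\Big(\frac c4+\frac LK\Big)\le3m\max_a\big|\sigma(P_i+(s,x),a)-\sigma(P+(s,y),a)\big|^2+\frac{\varepsilon L}K+o(1).
\]
The first term on the right is $o(1)$, because $m|x-y|^2\le C/m$. This is a contradiction.
\end{proof}

\section{Exact Nash equilibria}

Our equilibria rest on a strict form of the individual rationality condition of \cite{BCR,L1,L2}.

\begin{definition}
A control $a\in\mathcal A$ is strictly rational if, almost surely, for all $s<T$ and all $j$,
\[
(s,X_s)\in\bar\OO_j\quad\Longrightarrow\quad Y^j_s>W_j(s,X_s).
\]
\end{definition}

The first main result describes the payoffs of exact equilibria. It is proved in Section 6.

\begin{theorem}\label{folk}
Suppose that the game is without obstacles and satisfies (H1)--(H4). Then $\mathcal N$ is the closure of the set of payoffs of strictly rational controls, and
\[
\mathrm{int}\,\mathcal N\subset\mathcal E,\qquad\overline{\mathcal E}=\mathcal N.
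\]
\end{theorem}

Two propositions lead to the existence theorem. The first does not use ellipticity.

\begin{proposition}\label{verif}
Under (H5), every strictly rational control is the outcome of an exact Nash equilibrium.
\end{proposition}

\begin{proof}
Let $\hat a$ be strictly rational, with processes $\hat X$ and $\hat Y$. The process
\[
\mathsf m_s=\min_j\max\big\{\hat Y^j_s-W_j(s,\hat X_s),\ 1\wedge\dist((s,\hat X_s),\OO_j)\big\}
\]
is continuous and positive on $[0,T)$. Thus the stopping times $\hat\theta_k=\theta_k\wedge\inf\{s:\mathsf m_s\le1/k\}$, computed along $\hat a$, increase to $T$. Put $\hat\theta_0=0$, and let $0<\delta_k<(T-T_k)/2$ be numbers to be fixed below. The {\it inspection times} are the $\hat\theta_k$ and the multiples of $\delta_k$ in $[\hat\theta_{k-1},\hat\theta_k)$, for $k\ge1$. They form a sequence of stopping times increasing to $T$.

Player $i$ uses the following strategy. Let $S$ be the separation time of $a_{-i}$ and $\hat a_{-i}$. If $S=T$, he plays $\hat a_i$. If $\hat\theta_{k-1}\le S<\hat\theta_k$, let $j\ne i$ be the smallest index whose own separation time is $S$, and put
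\[
R=(\lfloor S/\delta_k\rfloor+2)\delta_k\in(S+\delta_k,S+2\delta_k].
\]
He plays $\hat a_i$ until $R$. He then plays his component of the feedback of Lemma \ref{punish} against $j$, with $r=R$, $\varepsilon=\delta_k^2$ and $D=\{|x-\bar x|\le k+1\}$. The triple $(j,k,R)$ takes countably many values. It is known at the first inspection time strictly after $S$, which precedes $R$. So this is a strategy with delay. Its reaction times are the inspection times up to that one, followed by the points of the partition in Lemma \ref{punish}. The outcome of these strategies is $\hat a$.

Now let player $j$ alone use another control, with separation time $S$, and let $X,Y$ be the resulting processes. Then $X=\hat X$ on $[0,S]$. By the monotonicity of $G^j_{0,S}$, it suffices to show that $Y^j_S\le\hat Y^j_S$. This is clear on $\{S=T\}$. On $\{\hat\theta_{k-1}\le S<\hat\theta_k\}$ we have $(S,X_S)\in Q_k$ and $\mathsf m_S>1/k$. All other players punish $j$ from time $R$, so
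\begin{equation}\label{pun}
Y^j_R\le W_j(R,X_R)+\delta_k^2\quad\text{if }|X_R-X_S|\le1.
\end{equation}

Suppose first that $\hat Y^j_S>W_j(S,X_S)+1/k$. By Lemma \ref{bsde}(iii), the inequality $h_j\le W_j$, (\ref{pun}) and (\ref{osc}),
\[
Y^j_S\le C\delta_k+\E_S\Big[\sup_{S\le s\le R}W_j(s,X_s)\Big]+C\PP_S(|X_R-X_S|>1)\le W_j(S,X_S)+C_k\sqrt{\delta_k}.
\]
This is at most $\hat Y^j_S$ if $\delta_k$ is small.

Otherwise $(S,X_S)$ lies in the compact set $\{P\in Q_k:\dist(P,\OO_j)\ge1/k\}$. By (H5) there are $\rho,c>0$, depending on $k$, such that within distance $2\rho$ of this set we have $W_j=h_j\in C^{1,2}$ and $\LL^a_jh_j\le-c$ for all $a$. Since $\delta_k^2\le\delta_k(R-S)$, Lemma \ref{barrier} applies with $\varphi=h_j$ if $\delta_k$ is small. It gives $Y^j_S\le h_j(S,X_S)\le\hat Y^j_S$.

In both cases the choice of $\delta_k$ is independent of the deviation.
\end{proof}

\begin{proposition}\label{safe}
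Assume (H3)--(H6). There are numbers $m_1\ge m_2\ge\dots>0$ with the following property. Any control can be changed after any stopping time $S<T$ in such a way that, almost surely, for all $j$ and $k$,
\[
Y^j_s\ge W_j(s,X_s)+m_k\qquad\text{whenever }S\le s<\theta_k\text{ and }(s,X_s)\in\bar\OO_j.
\]
\end{proposition}

We call this change the {\it safe continuation} from $S$.

\begin{proof}
{\it Step 1: a surplus near $(T,x^*)$.} We may assume that $x^*=0$. Let $c>0$ be a lower bound for the differences $H_j-\bar H_j^*$ in (H4). For $t<T$ put
\[
q=\frac{|x|^2}{T-t},\qquad\kappa=(T-t)(1-q)_+^3.
\]
Then $\kappa\in C^{1,2}$, $\partial_t\kappa=-(1-q)_+^2(1+2q)$, $D\kappa=-6(1-q)_+^2x$, and
\[
D^2\kappa=-6(1-q)_+^2I+24(1-q)_+\frac{x\otimes x}{T-t}.
\]
Hence $\mathcal P\kappa\ge12\lambda q(1-q)_+-C'(1-q)_+^2$ for a constant $C'>0$. So $\mathcal P\kappa\ge-C'$ everywhere, and $\mathcal P\kappa\ge0$ for $q\ge q_1:=C'/(C'+12\lambda)$. Fix $q_2\in(q_1,1)$, let $\mu=c(1-q_2)^3/(3C')$, and define
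\[
\phi_j=\Phi_j(x)+(\bar H^*_j-\mu)(T-t)+\frac c{C'}\kappa,\qquad
\Pi=\{t_0\le t<T,\ q\le2\},\qquad\Sigma=\Pi\cap\{q\le q_2\}.
\]
Let $a_j^\circ$ attain the outer maximum in $\bar H_j^*$. The set $\Pi$ shrinks to $(T,0)$ as $t_0\to T$. By (\ref{pucci}) and continuity, for $t_0$ close to $T$,
\begin{equation}\label{coop}
\LL^{a^*}_j\phi_j\ge0\ \text{ on }\Pi,\qquad\LL_j^{(a_j^\circ,a_{-j})}\phi_j\ge0\ \text{ on }\Pi\cap\{q\ge q_1\}\ \text{ for all }a_{-j}.
\end{equation}

On a small cylinder $[T-\delta,T]\times\{|x|\le\rho\}$ we have $W_j>h_j$. On this cylinder the functions $\Phi_j+(\bar H_j^*\pm\mu/4)(T-t)\pm|x|^4$ are a strict supersolution and a strict subsolution of $\bar\LL_j\varphi=0$. After decreasing $\delta$, they enclose $W_j$ on the lateral and terminal boundary, and therefore inside. Thus $|W_j-\Phi_j-\bar H_j^*(T-t)|\le\mu(T-t)/2$ on $\Pi$ if $t_0$ is close to $T$. It follows that
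\begin{equation}\label{order}
\phi_j<W_j\ \text{ on }\Pi\cap\{q\ge1\},\qquad\phi_j\ge W_j+\mu(T-t)\ \text{ on }\Sigma.
\end{equation}

{\it Step 2: spreading the surplus.} Let $\ell=\nu(t-t_0)^+(q_2(T-t)-|x|^2)^+$, which vanishes outside $\Sigma$. By (\ref{ell}) and (\ref{order}), we have $W_j^\ell\le\phi_j$ on $\Sigma$ for small $\nu>0$. By Proposition \ref{sep}, $W_j^\ell>W_j$ on $\bar\OO_j$. Lemma \ref{perron} for the generator $f_j+\ell$ then provides elementary subsolutions $\chi^1_j\le\chi_j^2\le\dots\le W_j^\ell$ and nonincreasing numbers $m_k>0$ such that
\[
\chi_j^k\ge W_j+2m_k\ \text{ on }Q_k\cap\bar\OO_j,\qquad\chi_j^k>\phi_j\ \text{ on }Q_k\cap\Pi\cap\{q\ge1\}.
\]
Put $\psi^k_j=\max(\chi^k_j,\phi_j)$ on $\Pi$ and $\psi^k_j=\chi^k_j$ elsewhere. For $P\in Q_k$ we choose, in a Borel way, an action profile $a$ and functions $g_j$ with $g_j(P)=\psi_j^k(P)$.
\begin{itemize}
\item If $P\in\Sigma$, take $a=a^*$ and $g_j=\phi_j$ for all $j$.
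\item If $P\in\Pi\setminus\Sigma$ and $\phi_j(P)>\chi_j^k(P)$, take $a_j=a_j^\circ$ and $g_j=\phi_j$. In this case $q_2<q(P)<1$.
\item In the remaining cases, let $g_j$ be a piece of $\chi_j^k$ attaining the maximum at $P$. If $g_j=h_j$, take any $a_j$. Otherwise let $a_j$ attain the outer maximum in $\bar\LL_jg_j(P)$.
\end{itemize}
For the smooth pieces in the last case, $\bar\LL_jg_j(P)$ has a positive lower bound depending only on $k$, because $\ell=0$ on the closure of $Q_k\setminus\Sigma$. Only finitely many functions occur for each $k$. By (\ref{coop}) and uniform continuity there is thus $r_k>0$ such that, at all points of $Q_k$ within distance $r_k$ of $P$ and not earlier than $P$,
\begin{equation}\label{step}
g_j=h_j\ \text{ or }\ \LL_j^ag_j\ge0;\qquad g_j\le\psi_j^k;\qquad g_j\ge\chi_j^k-m_k.
\end{equation}

{\it Step 3: the control.} Put $\tau_0=S$. If $\tau_i$ is in stage $k$, play the profile chosen for $P_i=(\tau_i,X_{\tau_i})$ until
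\[
\tau_{i+1}=\theta_k\wedge\inf\{s\ge\tau_i:|(s,X_s)-P_i|\ge r_k\}.
\]
Since $b$ and $\sigma$ are bounded, each stage contains finitely many steps, and $\tau_i\to T$. Write $\xi^j_i=\psi^k_j(P_i)$, where $k$ is the stage of $\tau_i$. By (\ref{step}), Lemma \ref{bsde}(ii) and the monotonicity of $\psi^k_j$ in $k$,
\[
G^j_{s,\tau_{i+1}}[\xi^j_{i+1}]\ge g_j(s,X_s)\quad\text{for }\tau_i\le s\le\tau_{i+1}.
\]
In particular, $G^j_{\tau_i,\tau_l}[\xi_l^j]\ge\xi^j_i$ for $l\ge i$. Since $\psi^k_j\le W_j+C(T-t)$, the variables $(\xi_l^j-Y^j_{\tau_l})^+$ tend to $0$ boundedly. Lemma \ref{bsde}(i) now gives $Y^j_{\tau_i}\ge\xi_i^j$ for all $i$. Hence $Y^j_s\ge g_j(s,X_s)$ on every step, and the last inequality in (\ref{step}) completes the proof.
\end{proof}

We arrive at the second main result.

\begin{theorem}\label{exist}
Under (H1)--(H6), the game has an exact Nash equilibrium in strategies with delay, for every initial state. For a game without obstacles, (H1)--(H4) suffice.
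\end{theorem}

\begin{proof}
The safe continuation from $S=0$ is strictly rational, so Proposition \ref{verif} applies.
\end{proof}

Assumption (H4) can usually be achieved by a small local change of the terminal payoffs.

\begin{corollary}
Consider a game without obstacles satisfying (H1)--(H3). Suppose that, for some $x^*$, the map $a_{-j}\mapsto(b,\sigma\sigma^T)(T,x^*,a_j,a_{-j})$ is nonconstant for every $j$ and every $a_j$. Then, for every $\varepsilon>0$, the $\Phi_j$ can be changed by at most $\varepsilon$, and only within distance $\varepsilon$ of $x^*$, so that the conclusions of Theorems \ref{folk} and \ref{exist} hold.
\end{corollary}

\begin{proof}
Let $a^*$ maximize the Euclidean norm of $z(a)=(b,\frac12\sigma\sigma^T)(T,x^*,a)$, and put $l(a)=\langle z(a),z(a^*)\rangle$. Then $l(a)<l(a^*)$ unless $z(a)=z(a^*)$. The hypothesis and compactness give $\max_{a_j}\min_{a_{-j}}l<l(a^*)$ for every $j$. Change each $\Phi_j$ in a sufficiently small ball so that it is $C^2$ near $x^*$ with $(D\Phi_j,D^2\Phi_j)(x^*)=Kz(a^*)$. The $f_j$ are bounded, so (H4) holds for large $K$.
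\end{proof}

In the following examples $N=2$ and $n=d=1$.

\begin{example}[Assumption (H4) cannot be dropped]\label{ex1}
Let $a_1=(w,u)\in\{-1,1\}\times\{0,1\}$ and $a_2=v\in\{0,1\}$. Take $dX=w\,dB$, $\bar x=0$, $\Phi_j=0$, no obstacles, and
\[
f_1=w\tanh x+\zeta(x)(2v-u),\qquad f_2=\zeta(x)(2u-v),
\]
where $\zeta\ge0$ is bounded and Lipschitz. Assumptions (H1)--(H3) hold, and $X$ is always a Brownian motion.

If $\zeta=0$, player 2 has no influence. The supremum of $J_1$ is $\E\int_0^T|\tanh B_s|ds$, and it is approached by piecewise constant feedbacks. Attaining it requires $w=\mathrm{sgn}\,X$, that is, a strong solution of Tanaka's equation. So there is no exact equilibrium. If instead $\zeta(x^*)>0$ at one point, however remote, then (H4) holds with $u=v=1$ and $w\tanh x^*=|\tanh x^*|$, and exact equilibria exist.
\end{example}

\begin{example}[Reaction times must accumulate]\label{ex2}
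Take $X=B$, $\Phi_j=0$, no obstacles, and $A_j=\{0,1,2\}$. Let $f_j=-1$ if $a_j=0$, and $f_j=0$ if $a_j\ne0$ and $a_{-j}=0$. On $\{1,2\}^2$ let $f_1=1+1_{\{a_1=a_2\}}$ and $f_2=1+1_{\{a_1\ne a_2\}}$. Both minimax values are $0$, and (H1)--(H4) hold with $a^*=(1,1)$. At every profile some player can gain at least $1$, so the Hamiltonians never have a pure equilibrium. Theorem \ref{exist} nevertheless gives an exact equilibrium.

There is none in finite strategies. Indeed, given two finite strategies, let $E_s$ be the event that no reaction time along their outcome lies in $(s,T)$. Then $\PP(E_s)\to1$ as $s\to T$. Let one player switch at time $s$ to a pointwise best reply against the other's outcome control. By $(*)$, the latter is unchanged on $E_s$. The gains of the two players from these deviations add up to at least $(T-s)(1-C\PP(E_s^c))$, which is positive for $s$ near $T$.
\end{example}

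\begin{example}[American puts with controlled volatility]
Let $A_j=[1,2]$, $\sigma^2=a_1+a_2$ and $b=r-\sigma^2/2$ with $r>0$. For strikes $K_j>0$ put
\[
\Phi_j=(K_j-e^x)^+,\qquad h_j=(K_j-e^x)\vee(-1),\qquad f_j=-ry+\zeta(x)a_{-j},
\]
with $y$ truncated at a high level. Here $\zeta\ge0$ is bounded and Lipschitz, vanishes for $e^x\le K_1\vee K_2$, and is positive at some $x^*$. Then (H1)--(H4) hold with $a^*=(2,2)$. The contact sets are nonempty, because the unreflected value tends to $K_je^{-r(T-t)}$ as $x\to-\infty$. Since $W_j\ge0$, the region $\OO_j$ contains $\{t<T,\ e^x>K_j\}$. For $e^x\le K_j$ we have $\LL^a_jh_j=-rK_j$, which gives (H5).

To check (H6), consider the set of points reachable from a given point of $\OO_j$ by curves running forward in $\OO_j$. If this set did not meet $\{e^x>K_j\}$, then $h_j$ would be a strict supersolution on it, equal to $W_j$ on its lateral and terminal boundary. The maximum principle would give $W_j\le h_j$ there, which is false. So Theorem \ref{exist} applies.
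\end{example}

\section{Proof of Theorem \ref{folk}}

Throughout this section there are no obstacles and (H1)--(H4) hold. We use vector notation, with componentwise inequalities, and write $W_s=W(s,X_s)$.

For $s<T$ and $a\in\mathcal A$, run the system from $(s,x)$ with $a$ applied to the shifted Brownian motion $B_{s+\cdot}-B_s$. For $e\in\R^N$ define
\[
c(s,x,e;a)=|Y_s-e|+\E\int_s^T\sum_j(W^j_r-Y^j_r)^+dr,\qquad V(s,x,e)=\inf_ac(s,x,e;a),
\]
and $\ZZ(s,x)=\{e:V(s,x,e)=0\}$. By the stability of SDEs and BSDEs, each $c(\cdot;a)$ is continuous. Hence $V$ is Borel, and one countable family of controls gives the infimum at all points. Also, $V$ is $1$-Lipschitz in $e$ and $V\ge|e|-C$. So $\ZZ(s,x)$ is compact. It is nonempty by Proposition \ref{safe}, applied from $(s,x)$. There is therefore a Borel map $\pi(s,x,e)$ selecting a point of $\ZZ(s,x)$ nearest to $e$. By (\ref{osc}) and Lemma \ref{bsde}(iv),
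\begin{equation}\label{zero}
e\ge W(s,x)\quad\text{and}\quad|e-\Phi(x)|\le C\sqrt{T-s}\qquad\text{for }e\in\ZZ(s,x).
\end{equation}

The first lemma is the necessity argument of \cite{BCR,L1} in our setting.

\begin{lemma}\label{nec}
$\mathcal N\subset\ZZ(0,\bar x)$.
\end{lemma}

\begin{proof}
Let $a$ be the outcome of an $\varepsilon$-equilibrium. Fix $j$, $s<T$, $\eta>0$ and $k$, and put $E=\{Y^j_s\le W^j_s-2\eta,\ |X_s|\le k\}$. Since there is no obstacle, Lemma \ref{punish} applies to $-Y^j$, with the roles of player $j$ and the others interchanged. It gives player $j$ a feedback that guarantees him $W^j_s-\eta$ on $E$. Let him use this feedback on $(s,T]\times E$ and the control $a_j$ elsewhere. By $(*)$, the outcome changes only on $(s,T]\times E$. Lemma \ref{bsde}(iv) and the Cauchy--Schwarz inequality give
\[
\varepsilon\ge\eta\,\E[\Gamma1_E]\ge\eta\,\PP(E)^2/C.
\]
Thus $(W^j_s-Y^j_s)^+\to0$ in probability as $\varepsilon\to0$, for each $s$. Bounded convergence completes the proof.
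\end{proof}

We have no continuity of $\ZZ$ at our disposal. Ellipticity nevertheless lets us return to its graph at an arbitrarily small cost.

\begin{lemma}\label{snap}
Suppose that $c(s,x,e;a^i)\to0$, and let $0<\delta<T-s$. For all large $i$ there is $r\in[s+\delta/2,s+\delta]$ such that, under $a^i$,
\begin{equation}\label{one}
\big|G_{s,r}[\pi(r,X_r,Y_r)]-e\big|\le\delta^2.
\end{equation}
\end{lemma}

\begin{proof}
Once the Brownian path up to time $r$ is frozen, the rest of $a^i$ is a competitor in the definition of $V(r,X_r,Y_r)$. Hence $\E V(r,X_r,Y_r)\le c(s,x,e;a^i)$. Put
\[
d_\eta(r,y)=\sup\{\dist(e',\ZZ(r,y)):V(r,y,e')<\eta\},\qquad0<\eta\le1.
\]
These functions are uniformly bounded, and they are Borel because rational $e'$ suffice. By compactness they decrease pointwise to $0$ as $\eta\to0$. Krylov's estimate \cite[Chapter 2]{Kr} states that, under (H1) and (H3), $\E\int_s^T|g(r,X_r)|dr\le C\|g\|_{L^{n+1}}$ for all controls and all Borel $g$. After localization to a large ball, it shows that $\E\int_s^Td_\eta^2(r,X_r)dr\to0$ uniformly in the control. Now
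\[
\E\int_s^T\dist^2(Y_r,\ZZ(r,X_r))dr\le\E\int_s^Td_\eta^2(r,X_r)dr+\frac C\eta\,c(s,x,e;a^i).
\]
So the left side tends to $0$ as $i\to\infty$. Choose $r$ for which the expected squared distance is at most its average over $[s+\delta/2,s+\delta]$, and apply Lemma \ref{bsde}(i).
\end{proof}

Fix an action profile $\bar a\in A$. For $\delta>0$, let $\varsigma_\delta=\delta\wedge\inf\{s:|X_s-\bar x|\ge1/2\}$, computed under the constant control $\bar a$. The next lemma makes the failure of individual rationality decay along the path as fast as we wish.

\begin{lemma}\label{tol}
Let $e\in\ZZ(0,\bar x)$ and $\eta_1\ge\eta_2\ge\dots>0$. For every sufficiently small $\delta$ there is a control $a$, equal to $\bar a$ on $[0,\varsigma_\delta]$, such that $|J(a)-e|\le\eta_1$ and $Y_s\ge W_s-\eta_k$ in stage $k$, for all $k$.
\end{lemma}

\begin{proof}
Take small numbers $\delta_k\le T_{k+1}-T_k$ with $\delta_{k+1}\le\delta_k/2$. We construct a control $\hat a$, stopping times $\tau_i$ and $\F_{\tau_i}$-measurable vectors $e_i\in\ZZ(\tau_i,X_{\tau_i})$, starting from $\tau_0=0$ and $e_0=e$.

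If $\tau_i$ is in stage $k=k_i$, apply Lemma \ref{snap} at $(\tau_i,X_{\tau_i},e_i)$ with $\delta_k$, using the countable family of controls. Condition (\ref{one}) is Borel in all parameters, so the Jankov--von Neumann theorem gives an $\F_{\tau_i}$-measurable choice of the control and of $r$. Use this control until $\tau_{i+1}=r$, and let $e_{i+1}$ be the projected vector in (\ref{one}). By the strong Markov property of $B$,
\[
|G_{\tau_i,\tau_{i+1}}[e_{i+1}]-e_i|\le\delta_{k_i}^2.
\]
Overwriting a control with $\bar a$ on $[0,\delta]$ changes $c(0,\bar x,e;\cdot)$ by at most $C\sqrt\delta$. So for all small $\delta$ we may require, in the first step, that $\hat a=\bar a$ on $[0,\delta]$.

At most $2T/\delta_k+1$ steps start in stage $k$. Hence $\tau_i\to T$, and $\sum_{l\ge i}\delta_{k_l}^2\le C\delta_{k_i}$ on every path. Let $\hat Y$ be the value process of $\hat a$. For each component, Lemma \ref{bsde}(iv) gives
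\[
|\hat Y^j_{\tau_i}-e^j_i|\le\E_{\tau_i}\big[\Gamma_i|\hat Y^j_{\tau_{i+1}}-e^j_{i+1}|\big]+\delta_{k_i}^2.
\]
Up to a bounded factor, the products of the $\Gamma_l$ are the densities of a single Girsanov transformation. By (\ref{zero}), $\hat Y_{\tau_l}-e_l\to0$ boundedly. Iteration therefore yields $|\hat Y_{\tau_i}-e_i|\le C\delta_{k_i}$.

Let $\varrho$ be the first time at which, during some step, $X$ is at distance $1$ from its position at the start of that step. Let $a$ follow $\hat a$ until $\varrho$ and use the safe continuation afterwards. A step starting in stage $k$ has such an excursion with conditional probability at most $C\delta_k^3$. On $\{\varrho>\tau_i\}$, the conditional probability of a later switch is thus at most $C\delta_{k_i}^2$. By Lemma \ref{bsde}(i), the value process of $a$ satisfies
\[
|Y_{\tau_i}-e_i|\le C\delta_{k_i}\quad\text{on }\{\varrho>\tau_i\}.
\]

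Let $\tau_i<\varrho$ be in stage $k$, and put $R=\tau_{i+1}\wedge\varrho$. By (\ref{zero}) and Proposition \ref{safe}, $Y_R\ge W_R-C\delta_k$. Every $s\in[\tau_i,R)$ is in stage $k$ or $k+1$. For such $s$, Lemma \ref{bsde}(iv) and (\ref{osc}) give $Y_s\ge W_s-C_k\sqrt{\delta_k}$. After $\varrho$ we have $Y\ge W$. It remains to choose the $\delta_k$ with $C\delta_1\le\eta_1$ and $C_k\sqrt{\delta_k}\le\eta_{k+1}$.
\end{proof}

We now obtain strict rationality by means of rare public lotteries whose prize is the safe continuation.

\begin{lemma}\label{lot}
Let $e\in\ZZ(0,\bar x)$ and $\varepsilon>0$. There is $\bar m>0$ such that, for every sufficiently small $\delta$, some strictly rational control equals $\bar a$ on $[0,\varsigma_\delta]$, has payoff within $\varepsilon$ of $e$, and satisfies $Y_{\varsigma_\delta}\ge W_{\varsigma_\delta}+\bar m$.
\end{lemma}

\begin{proof}
{\it Step 1: parameters.} Let $m_k$ be as in Proposition \ref{safe}. The constants $\bar C$ and $C_k$ are those of the estimates below, and do not depend on any of the following choices. Choose $\Delta_k>0$ with $C_k\sqrt{\Delta_k}\le m_{k+2}/8$. Choose a small $p_1\in(0,1)$, and then $p_{i+1}\in(0,p_i/2]$ with
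\[
\bar C\sqrt{p_{i+1}}\le p_i\,m_{i+3}/8.
\]
Along any control, define $\tau_0=0$ and $\tau_{i+1}=(\tau_i+\Delta_k)\wedge\theta_k$ if $\tau_i$ is in stage $k$. These times increase strictly to $T$. If $\tau_i$ is in stage $k$, then
\[
k-1\le i\le I_k:=\sum_{l\le k}\lceil T/\Delta_l\rceil,\qquad\tau_{i+2}<\theta_{k+2}.
\]
Let $a$ be given by Lemma \ref{tol} with $\eta_k=p_{I_k+1}m_{k+2}/4$. From now on $X,Y,W_s,\tau_i$ refer to $a$, and $D=Y-W$.

{\it Step 2: lotteries.} For $i\ge1$, let $\tau_i'$ be the minimum of $\tau_{i+1}$, of $\tau_i+p_{i+1}$, and of the first time after $\tau_i$ at which $Y$ or $W$ has moved by $p_{i+1}$. Since $\tau_i'>\tau_i$, the conditional law of the Brownian path on $[\tau_i,\tau_i']$ given $\F_{\tau_i}$ has no atoms. So there is $E_i\in\F_{\tau_i'}$ with $\PP_{\tau_i}(E_i)=p_i$.

Let $a^{(i)}$ follow $a$ until the first $\tau_l'$, $l\ge i$, for which $E_l$ occurs, and use the safe continuation afterwards. Let $Y^{(i)}$ be its value process. By Lemma \ref{bsde}(i),
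\begin{equation}\label{close}
|Y^{(i)}-Y|\le C\sqrt{p_i}\quad\text{on }[0,\tau_i].
\end{equation}
In particular, $|J(a^{(1)})-e|\le\varepsilon$ if $p_1$ is small. We show that $a^{(1)}$ is strictly rational. Fix a player and drop his index. Let $\tau_i$ be in stage $k$, and put $m=m_{k+2}\ge m_{i+3}$. The safe continuations from $\tau'_i$ and $\tau_{i+1}'$ both start with a surplus of at least $m$.

{\it Step 3: before a lottery.} Let $i\ge0$ and $p=p_{i+1}$. By (\ref{close}) and the definition of $\tau'_{i+1}$,
\[
(Y^{(i+1)}-Y)_{\tau'_{i+1}}\ge1_{E_{i+1}}(m-D_{\tau_{i+1}})-C\sqrt{p_{i+2}}.
\]
The first estimate of Lemma \ref{bsde}(iv) turns this into
\[
(Y^{(i+1)}-Y)_{\tau_{i+1}}\ge p(m-D_{\tau_{i+1}})-C\sqrt{p_{i+2}}.
\]
For $s\in[\tau_i,\tau_{i+1}]$ we have $|\E_sD_{\tau_{i+1}}-D_s|\le C_k\sqrt{\Delta_k}$. Since $D$ is bounded, the linearization in Lemma \ref{bsde}(iv) gives
\[
Y_s^{(i+1)}-Y_s\ge p\big(m-D_s-C_k\sqrt{\Delta_k}\big)-\bar C\sqrt{p_{i+2}}\ge p\big(\tfrac34m-D_s\big).
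\]
As $D_s\ge-\eta_k\ge-pm/4$, we conclude that
\begin{equation}\label{gain}
Y_s^{(i+1)}-W_s\ge(1-p)D_s+\tfrac34pm\ge\tfrac12pm\quad\text{on }[\tau_i,\tau_{i+1}].
\end{equation}

{\it Step 4: during a lottery.} Let $i\ge1$. At time $\tau_i'$ the process $Y^{(i)}$ equals the safe value on $E_i$, and equals $Y^{(i+1)}$ on $E_i^c$.

On $\{D_{\tau_i}\le m/2\}$ the safe value is at least $Y_{\tau_i'}+m/2-2p_{i+1}$, which exceeds $Y^{(i+1)}_{\tau_i'}$ by (\ref{close}). By monotonicity and (\ref{gain}), we then have $Y^{(i)}\ge Y^{(i+1)}>W$ on $[\tau_i,\tau'_i]$.

On $\{D_{\tau_i}>m/2\}$ both possible values are at least $W_{\tau_i}+m/2-C\sqrt{p_{i+1}}$. By Lemma \ref{bsde}(iv), we then have $Y^{(i)}\ge W+m/2-\bar C\sqrt{p_{i+1}}>W$ on $[\tau_i,\tau_i']$.

Until the switch, the value process of $a^{(1)}$ equals $Y^{(i)}$ on $[\tau_i,\tau_i']$ and $Y^{(i+1)}$ on $[\tau_i',\tau_{i+1}]$. On $[0,\tau_1]$ it satisfies (\ref{gain}) with $i=0$. After the switch, Proposition \ref{safe} applies. Hence $a^{(1)}$ is strictly rational. Finally, $\varsigma_\delta\le\tau_1$ for small $\delta$, so (\ref{gain}) gives the last assertion with $\bar m=p_1m_3/2$.
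\end{proof}

\begin{proof}[Proof of Theorem \ref{folk}]
Let $\mathcal S$ be the set of payoffs of strictly rational controls. Lemmas \ref{nec} and \ref{lot} and Proposition \ref{verif} give
\[
\mathcal N\subset\ZZ(0,\bar x)\subset\overline{\mathcal S}\subset\overline{\mathcal E}\subset\mathcal N,
\]
so all these sets are equal.

Now let $e\in\mathrm{int}\,\mathcal N$. Choose a simplex with vertices $e^0,\dots,e^N\in\mathcal N$ that contains a ball of radius $2\varepsilon>0$ about $e$. Apply Lemma \ref{lot} to the vertices with a common small $\delta$, and let $a^0,\dots,a^N$ be the resulting controls. Let $\xi$ be an $\F_{\varsigma_\delta}$-measurable uniform variable on $[0,1)$, and let $\xi_M$ be the fractional part of $M\xi$, for an integer $M$.

Given a probability vector $w=(w_0,\dots,w_N)$, divide $[0,1)$ into consecutive intervals of lengths $w_i$. Let $a^w$ equal $\bar a$ until $\varsigma_\delta$, and afterwards equal $a^i$ if $\xi_M$ lies in the $i$th interval. Its value process exceeds $W$ on $[\varsigma_\delta,T)$. Before $\varsigma_\delta$ it is at least $W+\bar m-C_1\sqrt\delta$, where $\bar m$ is the least of the constants given by Lemma \ref{lot}. So $a^w$ is strictly rational if $\delta$ is small.

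The map $w\mapsto J(a^w)$ is continuous by Lemma \ref{bsde}(i). For every integrable variable $U$ we have $\E[U1_{\{\xi_M\in I\}}]\to|I|\,\E U$ as $M\to\infty$, uniformly in the interval $I$. This follows by approximating $\E[U|\xi]$ with continuous functions of $\xi$. Together with Lemma \ref{bsde}(iv), it gives
\[
\Big|J(a^w)-\sum_iw_ie^i\Big|\le2\varepsilon\quad\text{for all }w,
\]
provided that $\delta$ is small and $M$ is large. Thus $\sum_iw_ie^i\mapsto e+\sum_iw_ie^i-J(a^w)$ is a continuous map of the simplex into itself. By Brouwer's theorem it has a fixed point, at which $J(a^w)=e$. Hence $e\in\mathcal S\subset\mathcal E$.
\end{proof}

For $N=2$, the set of payoffs satisfying the criterion of \cite[Theorem 3.16]{L1} lies between $\overline{\mathcal S}$ and $\ZZ(0,\bar x)$. Under the assumptions of Theorem \ref{folk}, our set $\mathcal N$ is therefore exactly the set of Nash equilibrium payoffs of \cite{L1}.

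\end{document}
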